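# The Leverage Effect Puzzle: Hidden Leverage and the Limits of Bias Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Aït-Sahalia, Fan and Li trace the failure of the natural estimator of the leverage correlation $\rho$ to four biases. A fifth appears when the volatility of volatility moves faster than volatility itself can be measured. We ask whether it can be corrected. In general it cannot. Take a stationary Heston model with nonzero leverage and Feller ratio above two. At any given sampling frequency, its returns have exactly the same law as those of a model with any prescribed stronger, imperfect correlation.

We then find the minimax rate for $\rho$ from $n$ noiseless returns of a continuous price, when coefficients are bounded, $\rho$ is bounded away from zero, and the volatility of volatility has mean-square smoothness $s\le 1/2$. The rate is $n^{-s/(2s+1)}$ if the volatility of volatility may react to the market. It is $n^{-1/4}+n^{-2s/(4s+1)}$ if its rough part follows a schedule, even one unknown to the econometrician. In the second case the bias can be removed at every time scale longer in order than the sampling interval.

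**Key Words:** Leverage effect, volatility of volatility, identification, minimax rate, high-frequency data.

**JEL Classification:** C14, C22, G12

## 1 Introduction

Volatility tends to rise when prices fall. Since Black (1976) and Christie (1982), this has been called the leverage effect. In continuous time it is measured by the correlation $\rho$ between the Brownian shocks to the price and to its volatility. Aït-Sahalia, Fan and Li (2013), henceforth AFL, observed that daily returns are nevertheless almost uncorrelated with daily changes in realized volatility. They explained this puzzle by four biases, due to discretization, smoothing, estimation error and microstructure noise. They correct the last three directly, and remove the first by extrapolating $m$-day correlations to $m=0$.

Those calculations use the Heston model, in which the level of volatility determines the size of its shocks. Suppose instead that this size also varies within the day, while $\rho$ stays constant. The daily correlation is then attenuated once more. Such attenuation is familiar for two observed prices (see Hansen and Luo (2023)), where it can be avoided by working on shorter windows. Here that remedy is unavailable. With $n$ returns, a change in volatility over a window much shorter than $n^{-1/2}$ is swamped by estimation error, and in AFL's asymptotics for realized volatility a day already has length of order $n^{-1/2}$. So can a bias that arises below the resolution at which volatility is measured be corrected at all?

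Later work on the leverage effect does not answer this question. Wang and Mykland (2014) and Aït-Sahalia et al. (2017) estimate the covariation of price and volatility, Vetter (2015) the integrated volatility of volatility, and Kalnina and Xiu (2017) the integrated correlation. Without noise the error is of order $n^{-1/4}$, the rate found by Hoffmann (2002) in a parametric model. Liu (2026) obtains minimax rates under jumps. Chen et al. (2026) allow rough loadings, but their target is a covariation, which is linear in the loading. To our knowledge, existing rates for the correlation require the volatility of volatility to be as smooth in mean square as a Brownian motion. There is evidence that it is much rougher (Da Fonseca and Zhang (2019)).

We obtain three results. The first is an exact failure of identification. Fix the sampling frequency and a stationary Heston model with Feller ratio above two and, say, $\rho=-0.1$. Multiplying its volatility of volatility by a suitable bounded, positive, continuous process gives a model with $\rho=-0.9$ whose sampled prices have the same joint law.

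The other two results determine how much smoothness restores. They concern continuous prices observed without noise, with bounded coefficients and $\rho$ away from zero. Let the volatility of volatility vary on a time scale $\tau$. If it may react to the market, uniformly consistent estimation is possible exactly when $\tau\gg n^{-1/2}$. If its rough part is fixed in advance, the condition becomes $\tau\gg n^{-1}$. We give the minimax rate in both cases. The estimator in the second case matches squared daily changes in volatility with the intraday *autocovariance* of returns.

The first result belongs to the literature on mimicking processes (Gyöngy (1986), Brunick and Shreve (2013), Jourdain and Zhou (2020)). Its proof uses the superposition principle of Figalli (2008) and Trevisan (2016). Our contribution there is an explicit hidden factor that stays independent of the data, with a sharp bound on its speed. Our estimators borrow from the theory of quadratic functionals, where an elbow at smoothness $1/4$ is classical (Bickel and Ritov (1988)). The last lower bound combines Stein's identity with integration-by-parts weights in the manner of Gobet (2001).

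Section 2 illustrates the bias, and Section 3 sets out the model. Section 4 shows how leverage can be hidden. Section 5 gives the optimal corrections, and Section 6 concludes. All proofs are in the appendix.

## 2 Motivation: A Bias that Survives Extrapolation

Let $B$ and $W$ be Brownian motions with correlation $\rho$, and let $\gamma_t>0$ follow the same deterministic pattern every day. Over any whole number of days,

$$
\operatorname{Corr}\Big(\int\gamma_t\,dW_t,\int dB_t\Big)=\rho\,\frac{\text{daily mean of }\gamma}{(\text{daily mean of }\gamma^2)^{1/2}}. \tag{1}
$$

If $\gamma$ is three times its usual level for one tenth of the day, the last factor is $0.894$. It does not depend on the number of days, so extrapolation to zero leaves it in place.

The numerator is the source of the difficulty. Returns and volatility changes reveal $\rho\int\gamma$, whereas we would like to know $\rho^2\int\gamma^2$. Passing from one to the other seems to require the intraday pattern, which in general need not repeat.

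## 3 Data Generating Process and Estimators

### 3.1 Stochastic Volatility Model

On $[0,1]$, the log-price $X$ and the log-volatility $L=\log\sigma$ follow

$$
dX_t=\mu_t\,dt+\sigma_t\,dB_t,\qquad dL_t=b_t\,dt+\gamma_t\,dW_t,\qquad W=\rho B+\bar\rho Z. \tag{2}
$$

Here $(B,Z)$ is a standard two-dimensional $(\mathcal F_t)$-Brownian motion, $\rho$ is constant, $\bar\rho=(1-\rho^2)^{1/2}$, and the coefficients are progressively measurable. We write $\nu=\sigma^2$. For a fixed $K\ge2$, we assume

$$
|\mu_t|\le K\sigma_t,\qquad |b_t|\le K,\qquad K^{-1}\le\gamma_t\le K,\qquad K^{-1}\le|\rho|\le1. \tag{3}
$$

For $0<s\le1/2$ and $0<\tau\le1$, the **reactive** class $\mathcal R(s,\tau)$ consists of the models (2)–(3) with

$$
\int_0^{1-u}E(\gamma_{t+u}-\gamma_t)^2\,dt\le(u/\tau)^{2s},\qquad 0<u<1. \tag{4}
$$

Thus $s$ is the smoothness of $\gamma$, and $\tau$ is the time it needs to move by an amount of order one. We allow $\tau$ to depend on $n$.

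The **scheduled** class $\mathcal S(s,\tau)$ consists of the models in $\mathcal R(s,\tau)$ that also satisfy

$$
E\big(\gamma_t-E[\gamma_t\mid\mathcal F_u]\big)^2\le K(t-u),\qquad u\le t. \tag{5}
$$

Surprises in $\gamma$ then have at most Brownian size, while its forecastable part may be rough. Condition (5) holds if the path of $\gamma$ is $\mathcal F_0$-measurable, as in deterministic and exogenous specifications. For suitable $K$, it also holds when such a bounded path is multiplied by an Itô process with bounded coefficients. The econometrician does not know the schedule.

### 3.2 Realized Measures and Sampling

Let $\delta=1/n$ and $t_i=i\delta$. We observe $r_i=X_{t_i}-X_{t_{i-1}}$ for $1\le i\le n$. Let $k$ be the power of two in $[\sqrt n,2\sqrt n)$, and put $\Delta=k\delta$. We call $I_j=(j\Delta,(j+1)\Delta]$ day $j$. Since $k\Delta\asymp1$, this is the regime of Theorem 3 in AFL. Define

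$$
\hat\nu_i=\frac1\Delta\sum_{l=1}^k r_{i+l}^2,\qquad \hat L_i=\tfrac12\log\hat\nu_i .
$$

For $1\le j\le J=\lfloor n/k\rfloor-2$, the change in log-volatility across day $j$ and its product with that day's standardized return are

$$
y_j=\hat L_{(j+1)k}-\hat L_{(j-1)k},\qquad
\hat\beta_j=\frac{y_j\,(X_{(j+1)\Delta}-X_{j\Delta})}{\Delta\,\hat\nu_{(j-1)k}^{1/2}} .
$$

We need three functionals:

$$
P=\rho\int_0^1\gamma_t\,dt,\qquad \Gamma=\int_0^1\gamma_t^2\,dt,\qquad Q=\rho^2\Gamma .
$$

For the first two we use logarithmic variants of the estimators of Wang and Mykland (2014) and Vetter (2015):

$$
\hat P=\Delta\sum_{j=1}^J\hat\beta_j,\qquad
\hat\Gamma=\frac3{2k}\sum_{i=0}^{n-2k}\Big\{(\hat L_{i+k}-\hat L_i)^2-\frac1k\Big\}.
$$

Lemma 1 shows that both have error of order $n^{-1/4}$ with no smoothness assumption on $\gamma$. The whole problem is therefore to estimate $Q$. Given an estimator $\hat Q$, we set

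$$
\hat\rho=\operatorname{sign}(\hat P)\,\Big(1\wedge\frac{\hat Q_+}{\hat\Gamma\vee K^{-2}}\Big)^{1/2}, \tag{6}
$$

with $\hat\rho=0$ whenever this is undefined.

## 4 Hidden Leverage

### 4.1 True Spot Volatility: Heterogeneity Bias

The attenuation in (1) is present in the full model, even when spot volatility is observed.

**Proposition 1.** *Under (2)–(3) with deterministic $\gamma$,*

$$
\operatorname{Corr}(\nu_{t+u}-\nu_t,\;X_{t+u}-X_t\mid\mathcal F_t)
=\rho\,\frac{\int_t^{t+u}\gamma}{\big(u\int_t^{t+u}\gamma^2\big)^{1/2}}+O(u^{1/2}),
$$

*with a constant that depends only on $K$.*

For example, let $\gamma=1\pm a$ on alternate half-days, with $a^2=\Delta^{2s}/8$. This model lies in $\mathcal S(s,1)$. For $s<1/4$, the bias at any fixed number of days has exact order $n^{-s}$.

### 4.2 All Sampled Prices: An Exact Twin of the Heston Model

Proposition 1 concerns one statistic. We now show that the attenuation can be concealed from all statistics at once. Consider

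$$
dX_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dB_t,\qquad dY_t=b(Y_t)\,dt+g\,\phi_t\,\sigma(Y_t)\,dW_t . \tag{7}
$$

We use two reference models, both with $\phi\equiv1$.

* **(H)** The stationary Heston model: $\sigma(y)=\sqrt y$, $b(y)=\kappa(\alpha-y)$ and $\mu(y)=\mu_0-y/2$, with $\kappa,\alpha,g>0$ and Feller ratio $2\kappa\alpha/g^2>2$.
* **(L)** The log-normal model: $\sigma(y)=y$, $b=\mu=0$, $g=1$ and $\log Y_0\sim N(0,1)$.

Both of AFL's parameter sets satisfy (H). The bounds (3) are not imposed in the next theorem.

**Theorem 1.** *Take (H) or (L) with correlation $\rho_0\neq0$. Let $\rho$ have the same sign, with $|\rho_0|<|\rho|<1$, and put $\eta=|\rho-\rho_0|$. For every $n$ there is a model (7), with the same $\mu,b,\sigma,g$ and initial law but with correlation $\rho$, such that:*

*(a) the vector $(r_1,\dots,r_n)$ has exactly the same law as in the reference model;*

*(b) $\phi$ is a continuous Itô process with $|\log\phi_t|\le C\eta^{1/2}$;*

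*(c) for $0<u<1$,*

$$
\int_0^{1-u}E(\phi_{t+u}-\phi_t)^2\,dt\le C\min\{\eta,\ \eta^2\sqrt n\,u\}.
$$

*The constant $C$ does not depend on $n$. It is uniform for $|\rho_0|$ and $|\rho|$ in a compact subset of $(0,1)$.*

In this twin, $\phi$ is a function of a hidden factor. Each new price move would ordinarily carry a little evidence about that factor. We let the factor respond in a way that cancels the evidence. Because the evidence is weak, the response can be slow: by (c), its time scale is at least of order $1/\eta$ days.

The twin depends on the sampling grid, so Theorem 1 does not contradict consistency in a fixed model as $n\to\infty$. It shows that at any given frequency, prices alone cannot exclude a stronger leverage effect. This remains so if the same independent microstructure noise is added to both models. Weaker leverage can be excluded under (3), because $|\rho|\ge|P|/\Gamma^{1/2}$ and the right side is estimable without smoothness.

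## 5 How Far the Bias Can Be Corrected

### 5.1 Reactive Volatility of Volatility: Correction across Days

Forecast $\rho\gamma$ from $p$ earlier days, and correct the square of the forecast to first order:

$$
\tilde\beta_j=\frac1p\sum_{l=2}^{p+1}\hat\beta_{j-l},\qquad
\hat Q^{\mathcal R}=\Delta\sum_{j=p+2}^J\big(2\tilde\beta_j\hat\beta_j-\tilde\beta_j^2\big). \tag{8}
$$

Below, infima are over all estimators based on $r_1,\dots,r_n$, and the constants in $\asymp$ depend only on $K$.

**Theorem 2.** *For $0<s\le1/2$ and $0<\tau\le1$,*

$$
\inf_{\hat\rho}\ \sup_{\mathcal R(s,\tau)}E|\hat\rho-\rho|\ \asymp\ 1\wedge(\sqrt n\,\tau)^{-2s/(2s+1)} .
$$

*When $\sqrt n\,\tau\ge1$, the rate is attained by (6) and (8) with $p=\lceil(\sqrt n\,\tau)^{2s/(2s+1)}\rceil$.*

For fixed $\tau$, the usual rate $n^{-1/4}$ is therefore available only at $s=1/2$. The Brownian smoothness assumed in the literature cannot be weakened in this class. Moreover, the lower bound comes from two models with identical laws for the data, so the minimax error has the same order as the identification gap.

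### 5.2 Scheduled Volatility of Volatility: Correction within the Day

Let $\ell\le k/2$ be a power of two, and put $h=\ell\delta$. Cut day $j$ into $k/\ell$ pieces of length $h$. Let $z_{j,c}$ be the return on piece $c$ divided by $(h\,\hat\nu_{(j-1)k})^{1/2}$. Define

$$
\hat Q^{\mathcal S}=\sum_{j=1}^J y_j^2A_j,\qquad A_j=\sum_{c=1}^{k/(2\ell)}z_{j,2c-1}\,z_{j,2c}. \tag{9}
$$

To see why this works, note that each piece contributes about $\rho\gamma\sqrt h\,z$ to $y_j$. Hence $y_j^2$ contains the product of two neighboring returns with coefficient $2h\rho^2\gamma\gamma'$, where $\gamma$ and $\gamma'$ are the local values on the two pieces. Multiplication by $A_j$ extracts the sum of these coefficients, which is close to $\rho^2\int_{I_j}\gamma^2$. The returns supply the time resolution, and volatility is measured only once a day.

**Theorem 3.** *For $0<s\le1/2$ and $0<\tau\le1$,*

$$
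\inf_{\hat\rho}\ \sup_{\mathcal S(s,\tau)}E|\hat\rho-\rho|\ \asymp\ 1\wedge\big\{n^{-1/4}+(n\tau)^{-2s/(4s+1)}\big\}.
$$

*When $n\tau\ge1$, the rate is attained by (6) and (9), with $\ell$ the largest power of two not exceeding $\min\{k/2,(n\tau)^{4s/(4s+1)}\}$. The lower bound already holds for deterministic $\gamma$ and $\mu=b=0$.*

### 5.3 Comparing the Two Corrections

Table 1 summarizes Theorems 2 and 3.

**Table 1.** Minimax error for $\tau=1$, and the condition for uniform consistency with $s$ fixed.

| Class | $s=1/2$ | $s=1/4$ | $s=1/10$ | Consistency if and only if |
|---|---|---|---|---|
| Reactive | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/12}$ | $\tau/\Delta\to\infty$ |
| Scheduled | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/7}$ | $\tau/\delta\to\infty$ |

For $s<1/4$, the scheduled rate is smaller in order than the bias $n^{-s}$ found in Section 4.1. In that example, an estimator built from prices alone is closer to $\rho$ than the population correlation computed from true daily spot volatilities.

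## 6 Conclusions

Variation in the volatility of volatility adds a fifth bias to the four identified by AFL, and whether it can be corrected depends on what drives it. Scheduled variation leaves a trace in a fourth moment of returns and volatility changes. That trace can be used at scales far below the resolution of volatility. Reactive variation can erase it, together with every other trace in the sampled prices.

Our upper bounds assume no jumps or noise, keep $\rho$ away from zero, and use $(s,\tau)$ for tuning. We have not studied their finite-sample performance. The sharp rates under microstructure noise remain open.

# Appendix

## A Preliminary Results

Constants depend only on $K$, except in A.2 and B.2, where they depend on the reference model and on the compact set in Theorem 1. We write $V=\mathcal O(x)$ if every moment of $|V|/x$ is bounded uniformly in $n$, the indices and the model. Note that $\delta^{1/2}\asymp1/k\asymp\Delta$.

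By Burkholder's inequality, a sum of $N$ martingale differences, each $\mathcal O(x)$, is $\mathcal O(xN^{1/2})$. We call this the *martingale bound*. When summands overlap over two or three days, we apply it to each residue class of the index. In the upper bounds we may take $n$ large, since $|\hat\rho-\rho|\le2$.

### A.1 Expansions of the Realized Measures

This subsection uses only (2)–(3). Let $\zeta_l=(B_{t_l}-B_{t_{l-1}})/\sqrt\delta$. Then $r_l/(\sigma_{t_{l-1}}\sqrt\delta)=\zeta_l+\mathcal O(\sqrt\delta)$. Hence, for $i<l\le i+k$,

$$
\frac{r_l^2}{\delta\nu_{t_i}}=\zeta_l^2+2(L_{t_{l-1}}-L_{t_i})+2(L_{t_{l-1}}-L_{t_i})(\zeta_l^2-1)+\mathcal O(\Delta).
$$

The average over $l$ of the third term is $\mathcal O(\Delta)$ by the martingale bound. With $\tilde B_t=B_t-B_{\delta\lfloor t/\delta\rfloor}$, put

$$
\bar L_i=\frac1k\sum_{l=0}^{k-1}L_{t_{i+l}},\qquad
e_i=\frac1{2k}\sum_{l=1}^k(\zeta_{i+l}^2-1)=\frac1\Delta\int_{t_i}^{t_i+\Delta}\tilde B\,dB .
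$$

We obtain

$$
\hat\nu_i/\nu_{t_i}=1+2(\bar L_i-L_{t_i}+e_i)+\mathcal O(\Delta)=1+\mathcal O(\Delta^{1/2}).
$$

Outside an event of probability $O(1/n)$, all these ratios lie in $[1/2,3/2]$. In the proofs we therefore truncate them to that interval. This changes the risk by $O(1/n)$ and keeps $\hat\nu_i$ measurable with respect to $\mathcal F_{t_i+\Delta}$. It also preserves the expansion, because $|x|1_{\{|x|>1/2\}}\le2x^2$. Taking logarithms gives

$$
\hat L_i=\bar L_i+e_i+\mathcal O(\Delta). \tag{10}
$$

In particular,

$$
y_j=M_j+\mathcal O(\Delta),\qquad M_j=\int w_j\gamma\,dW+e_{(j+1)k}-e_{(j-1)k}=\mathcal O(\Delta^{1/2}). \tag{11}
$$

The deterministic weight $w_j\in[0,1]$ vanishes outside days $j-1,j,j+1$ and equals one on day $j$.

**Lemma 1.** *Let $\beta_j=\rho\Delta^{-1}\int_{I_j}\gamma$. Then $\hat\beta_j=\beta_j+N_j+\mathcal O(\Delta^{1/2})$, where $N_j=\mathcal O(1)$ is $\mathcal F_{(j+2)\Delta}$-measurable and $E[N_j\mid\mathcal F_{j\Delta}]=0$. Moreover, $\hat P-P$ and $\hat\Gamma-\Gamma$ are $\mathcal O(\Delta^{1/2})$.*

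*Proof.* The return on day $j$ divided by $\hat\nu_{(j-1)k}^{1/2}$ equals $\int_{I_j}dB+\mathcal O(\Delta)$. Take $N_j=\Delta^{-1}M_j\int_{I_j}dB-\beta_j$. It is conditionally centered by the Itô isometry. The martingale bound then gives the claim for $\hat P$.

For $\hat\Gamma$, (10) gives $\hat L_{i+k}-\hat L_i=V_i+\mathcal O(\Delta)$, where

$$
V_i=\int_{t_i}^{t_i+2\Delta}\big(f_i\gamma\,dW+\Delta^{-1}\iota_i\tilde B\,dB\big).
$$

On the $l$th sampling interval after $t_i$, $f_i=\min(l,2k-l)/k$. There $\iota_i=-1$ if $l\le k$ and $\iota_i=1$ otherwise. The bracket of $V_i$ is

$$
\langle V_i\rangle=\int f_i^2\gamma^2\,dt+\frac{2\rho}\Delta\int f_i\iota_i\gamma\tilde B\,dt+\frac1{\Delta^2}\int_{t_i}^{t_i+2\Delta}\tilde B^2dt .
$$

Within each residue class of $i$ modulo $2k$, the variables $V_i^2-\langle V_i\rangle$ are martingale differences of size $\mathcal O(\Delta)$. Thus

$$
\hat\Gamma=\frac3{2k}\sum_i\big(\langle V_i\rangle-1/k\big)+\mathcal O(\Delta^{1/2}).
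$$

The last term of the bracket is $1/k+\mathcal O(\Delta^{3/2})$. On $[2\Delta,1-2\Delta]$ we have $\sum_if_i^2=(2k^2+1)/(3k)$ and $\sum_if_i\iota_i=-1$. Elsewhere both sums are bounded by $2k$. Since $\tilde B_t=\mathcal O(\Delta)$, the first terms of the brackets contribute $\Gamma+\mathcal O(\Delta)$ and the second contribute $\mathcal O(\Delta)$. ∎

Under (3), $|P|\ge K^{-2}$, $\Gamma\ge K^{-2}$ and $|\rho|\ge K^{-1}$. Lemma 1 therefore shows that (6) satisfies

$$
E|\hat\rho-\rho|\le C\big(n^{-1/4}+E|\hat Q-Q|\big). \tag{12}
$$

### A.2 What Past Returns Reveal about Current Volatility

Let $\mathbf r(t)\in\mathbb R^n$ have coordinates $X_{t\wedge t_i}-X_{t\wedge t_{i-1}}$. Call a Borel function $G(t,\mathbf r,y)$ *admissible* if it has compact support and is $C^1$ in $y$, with $G$ and $G_y$ bounded.

**Lemma 2.** *In (H) or (L), there is a Borel function $S(t,\mathbf r,y)$ such that, for all admissible $G$,*

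$$
\int_0^1E[\sigma^2G_y]\,dt=\int_0^1E[\sigma SG]\,dt,\qquad \int_0^1E[S^2]\,dt\le C\sqrt n . \tag{13}
$$

*All functions are evaluated at $(t,\mathbf r(t),Y_t)$.*

*Proof.* Put $U=2\sqrt Y/g$ in (H) and $U=\log Y$ in (L). Then $dU=\mathsf b(U)\,dt+dW$ and $dy/dU=g\sigma$. In (L), $\mathsf b=-1/2$. In (H), with $\varkappa=2\kappa\alpha/g^2$,

$$
\mathsf b(U)=(\varkappa-\tfrac12)/U-\kappa U/2,
$$

and the stationary density is proportional to $U^{2\varkappa-1}e^{-\kappa U^2/2}$. Since $\varkappa>2$, $EU^{-4}<\infty$ in (H).

Fix $t$ and $0<\epsilon\le1$. We first show that the Hellinger distance $H$ between the laws of $(\mathbf r(t),U_t)$ and $(\mathbf r(t),U_t+\epsilon)$ satisfies

$$
H^2\le C\epsilon^2\sqrt n. \tag{14}
$$

*Shifting the path.* On $[0,t]$ let $\chi_u=(1-(t-u)/\Delta)_+$ and $U^\epsilon=U+\epsilon\chi$. Then

$$
dU^\epsilon=\mathsf b(U^\epsilon)\,du+dW+\vartheta\,du,\qquad \vartheta=\epsilon\chi'+\mathsf b(U)-\mathsf b(U^\epsilon).
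$$

In (H), $|\mathsf b(U)-\mathsf b(U^\epsilon)|\le C\epsilon(1+U^{-2})$. So in both models $E\int\vartheta^2\le C\epsilon^2/\Delta$.

The relative entropy of $U_0^\epsilon$ with respect to $U_0$ is at most $C\epsilon^2$. This follows from Taylor's formula for the initial log-density. Its first derivative has mean zero, and its second derivative is bounded by $C(1+U^{-2})$ in (H) and by one in (L). By Girsanov's theorem, localized to compact subintervals of the state space, the relative entropy of the path $U^\epsilon$ with respect to $U$ is at most $C\epsilon^2/\Delta$. The same bound holds for their squared Hellinger distance.

*Comparing the returns.* Given the path, the coordinates of $\mathbf r(t)$ are independent normals with means and variances

$$
\mathsf m_i=\int_i\mu(Y)\,du+\frac{\rho_0}g\int_i\big(dY-b(Y)\,du\big),\qquad \mathsf v_i=(1-\rho_0^2)\int_i\sigma^2du .
$$

Here $\int_i$ runs over $(t_{i-1},t_i]\cap[0,t]$. Evaluate the same functionals at $U^\epsilon$, and mark the results with a superscript $\epsilon$. At most $k+1$ coordinates change, $\sigma^\epsilon\ge\sigma$, and

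$$
\mathsf m_i^\epsilon-\mathsf m_i=\int_i(\mu^\epsilon-\mu+\rho_0\sigma^\epsilon\vartheta)\,du+\rho_0\int_i(\sigma^\epsilon-\sigma)\,dW,\qquad |\mu^\epsilon-\mu|\le C\epsilon\sigma^\epsilon .
$$

The squared Hellinger distance between the two normal laws is at most

$$
C\big\{(\mathsf m_i^\epsilon-\mathsf m_i)^2+(\sqrt{\mathsf v_i^\epsilon}-\sqrt{\mathsf v_i})^2\big\}/\mathsf v_i^\epsilon .
$$

By the Cauchy–Schwarz and Minkowski inequalities, this is at most

$$
C\int_i(\epsilon^2+\vartheta^2)\,du+C\,\frac{\big(\int_i(\sigma^\epsilon-\sigma)\,dW\big)^2+\int_i(\sigma^\epsilon-\sigma)^2du}{\int_i\sigma^2du}.
$$

The fraction has mean at most $C\epsilon^2$. In (H), this follows from $\sigma^\epsilon-\sigma=g\epsilon\chi/2$, Jensen's inequality for the denominator, and $EU^{-4}<\infty$. In (L), use $\sigma^\epsilon-\sigma=(e^{\epsilon\chi}-1)\sigma$ and divide above and below by $\sigma_{t_{i-1}}^2$. The sum over $i$ thus has mean at most $C\epsilon^2(k+1/\Delta)$.

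Now draw returns from the shifted normal laws and pair them with $U^\epsilon_t$. The first step bounds the distance of this pair from $(\mathbf r(t),U_t)$. The second bounds its distance from $(\mathbf r(t),U_t+\epsilon)$. This proves (14).

*Duality.* View $F=\sigma G$ as a function of $(\mathbf r,U)$. It is bounded, with bounded derivative in $U$. Its means under the two laws in (14) differ by at most $H$ times the sum of its two $L^2$ norms. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $|E\,\partial_UF|\le Cn^{1/4}\|F\|_2$.

We have $\partial_UF=g\sigma^2G_y+F\,\partial_U\log\sigma$, and $\partial_U\log\sigma$ is bounded in $L^2$. Hence

$$
|E[\sigma^2G_y]|\le Cn^{1/4}\|\sigma G\|_2 .
$$

Integrate over $t$ and apply the Riesz representation theorem in $L^2(dt\,\pi_t)$, where $\pi_t$ is the law of $(\mathbf r(t),Y_t)$. ∎

### A.3 Gaussian Weights

**Lemma 3.** *Given a $\sigma$-field $\mathcal H$, let $\mathbf r^\epsilon$ have independent $N(\mathsf m_i(\epsilon),\mathsf v_i(\epsilon))$ coordinates. Suppose that the parameters are smooth in $\epsilon$ in every moment norm, and depend on $\epsilon$ for only $N$ indices. Suppose also that, at $\epsilon=0$,*

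$$
\mathsf m_i'/\sqrt{\mathsf v_i},\ \ \mathsf v_i'/\mathsf v_i=\mathcal O(x),\qquad
\mathsf m_i''/\sqrt{\mathsf v_i},\ \ \mathsf v_i''/\mathsf v_i=\mathcal O(x^2).
$$

*Then there are $T_1=\mathcal O(x\sqrt N)$ and $T_2=\mathcal O(x^2N)$, centered given $\mathcal H$, such that for $F\in C_c^\infty(\mathbb R^n)$,*

$$
\partial_\epsilon^jE[F(\mathbf r^\epsilon)\mid\mathcal H]\big|_{\epsilon=0}=E[F(\mathbf r^0)T_j\mid\mathcal H],\qquad j=1,2 .
$$

*They are polynomials in the displayed ratios and the $N$ standardized coordinates.*

*Proof.* Let $\mathsf l_i(\epsilon)$ be the conditional likelihood ratio of coordinate $i$. Take $T_1=\sum\mathsf l_i'$ and $T_2=T_1^2+\sum(\mathsf l_i''-\mathsf l_i'^2)$ at zero. These are the first two derivatives of $\prod\mathsf l_i$. The $\mathsf l_i'$ are martingale differences of size $\mathcal O(x)$, and $\mathsf l_i''=\mathcal O(x^2)$. ∎

## B Proofs of the Theorems

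### B.1 Proof of Proposition 1

With moment bounds that hold conditionally on $\mathcal F_t$,

$$
\frac{\nu_{t+u}-\nu_t}{\nu_t}=2\int_t^{t+u}\gamma\,dW+\mathcal O(u),\qquad
\frac{X_{t+u}-X_t}{\sigma_t}=B_{t+u}-B_t+\mathcal O(u).
$$

The leading terms have the stated correlation, and their standard deviations have exact order $u^{1/2}$. ∎

### B.2 Proof of Theorem 1

We use the following result.

> **Superposition principle** (Trevisan (2016), Theorem 2.5). Let $\mathcal L_t$ be a diffusion operator on $\mathbb R^d$ with Borel drift and Borel nonnegative definite diffusion matrix. Let $(\Pi_t)_{t\in[0,1]}$ be a weakly continuous curve of probability measures, with the coefficients integrable under $dt\,\Pi_t$. Suppose that $\iint(\partial_tf+\mathcal L_tf)\,d\Pi_t\,dt=0$ for all $f\in C_c^\infty((0,1)\times\mathbb R^d)$. Then the martingale problem for $\mathcal L_t$ has a continuous solution with marginals $\Pi_t$.

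#### B.2.1 The hidden factor

Let $\xi$ be uniform on $[-1,1]$, and denote its averages by $\operatorname{av}$. Put

$$
\phi(\xi)=e^{a\xi}\big/(\operatorname{av}e^{2a\xi})^{1/2}.
$$

Then $\operatorname{av}\phi^2=1$ and $(\operatorname{av}\phi)^2=\tanh(a)/a$. Choose $a>0$ so that $\rho\operatorname{av}\phi=\rho_0$. On the given compact set, $a^2\asymp\eta$. Define

$$
\Phi_1(\xi)=\int_{-1}^\xi(\phi-\operatorname{av}\phi),\qquad \Phi_2(\xi)=\int_{-1}^\xi(\phi^2-1).
$$

Both functions vanish at $\pm1$, so $|\Phi_1|+|\Phi_2|\le Ca(1-|\xi|)$. With $S$ from Lemma 2, set

$$
\theta_1=g\rho\,\Phi_1S,\qquad \theta_2=\frac{gS}{\bar\rho}\Big(\frac{\Phi_2}{2\phi}-\rho^2\Phi_1\Big),\qquad D=C_1a^2S^2 .
$$

For $C_1$ large enough, $\theta_3=\{2D(1-\xi^2)-\theta_1^2-\theta_2^2\}^{1/2}$ is real. The twin will solve (7) with $\phi_t=\phi(\xi_t)$ and $W=\rho B+\bar\rho Z$, together with

$$
d\xi_t=-2D\xi_t\,dt+\theta_1\,dB_t+\theta_2\,dZ_t+\theta_3\,dZ'_t, \tag{15}
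$$

where $Z'$ is a third Brownian motion.

#### B.2.2 The forward equation

For $t\in(t_{i-1},t_i]$, let the subscript $x$ denote differentiation in the $i$th coordinate of $\mathbf r$. In the reference model, $(\mathbf r(t),Y_t)$ has generator

$$
\mathcal L^0f=\mu f_x+bf_y+\tfrac12\sigma^2\big(f_{xx}+2\rho_0gf_{xy}+g^2f_{yy}\big).
$$

The generator of $(\mathbf r(t),Y_t,\xi_t)$ under (7) and (15) is

$$
\begin{aligned}
\mathcal Lf=\mathcal L^0f&+\sigma^2\big(\rho g\Phi_1'f_{xy}+\tfrac12g^2\Phi_2'f_{yy}\big)\\
&+\sigma S\big(\rho g\Phi_1f_{x\xi}+\tfrac12g^2\Phi_2f_{y\xi}\big)+D\,\big((1-\xi^2)f_\xi\big)_\xi .
\end{aligned}
$$

We set all coefficients to zero outside $\{y>0,\ |\xi|\le1\}$.

Let $\Pi_t$ be the product of the reference law $\pi_t$ and the uniform law of $\xi$. For a test function $f$, the function

$$
G=\operatorname{av}\big(\rho g\Phi_1f_{x\xi}+\tfrac12g^2\Phi_2f_{y\xi}\big)
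$$

is admissible. Since $D$ does not depend on $\xi$, integration by parts in $\xi$ gives

$$
\operatorname{av}(\mathcal Lf-\mathcal L^0f)=-\sigma^2G_y+\sigma SG .
$$

By (13), this integrates to zero under $dt\,\pi_t$. By Itô's formula in the reference model, $\partial_tf+\mathcal L^0f$ integrates to zero for each fixed $\xi$. Thus $\Pi_t$ solves the forward equation for $\mathcal L$. It is weakly continuous, and the coefficients are integrable because $\sigma$ and $S$ are square integrable.

The superposition principle now gives a solution with marginals $\Pi_t$. On an extension of the probability space it solves (7) and (15) (Karatzas and Shreve (1991), Proposition 5.4.6). At $t=1$, the marginal of $\mathbf r(1)=(r_1,\dots,r_n)$ is the reference one, which proves (a). By continuity, $|\xi_t|\le1$ for all $t$, which proves (b).

#### B.2.3 Speed of the factor

Write $\xi_{t+u}-\xi_t=M+A$, its martingale and drift parts. Since $|M+A|\le2$, we have $(M+A)^2\le M^2+4|A|$. The variable $D$ has the same law at each time as in the reference model. Therefore

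$$
\int_0^{1-u}E(\xi_{t+u}-\xi_t)^2dt\le10\,u\int_0^1E[D]\,dt\le Ca^2\sqrt n\,u .
$$

The left side is also at most 4. Since $|\phi'|\le Ca$ and $a^2\asymp\eta$, (c) follows. ∎

### B.3 Proof of Theorem 2

Let $R=1\wedge(\sqrt n\,\tau)^{-2s/(2s+1)}$. Note that $R\ge n^{-1/4}$.

#### B.3.1 Upper bound

We may assume $\sqrt n\,\tau\ge1$, so that $p\asymp1/R$. Write

$$
2\tilde\beta_j\hat\beta_j-\tilde\beta_j^2=\beta_j^2-(\tilde\beta_j-\beta_j)^2+2\tilde\beta_j(\hat\beta_j-\beta_j).
$$

The forecast $\tilde\beta_j=\mathcal O(1)$ is $\mathcal F_{j\Delta}$-measurable. By Lemma 1 and the martingale bound, the last term contributes $\mathcal O(\Delta^{1/2})$ to (8).

For the middle term,

$$
\tilde\beta_j-\beta_j=\frac1p\sum_{l=2}^{p+1}(\beta_{j-l}-\beta_j)+\mathcal O(p^{-1/2}+\Delta^{1/2}).
$$

Jensen's inequality and (4) give $E\,\Delta\sum_j(\beta_{j-l}-\beta_j)^2\le(l\Delta/\tau)^{2s}$.

For the first term,

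$$
\rho^2\int_{I_j}\gamma^2-\Delta\beta_j^2=\frac{\rho^2}{2\Delta}\iint_{I_j^2}(\gamma_t-\gamma_u)^2\,du\,dt .
$$

By (4), the sum of these over $j$ has mean at most $(\Delta/\tau)^{2s}$. The omitted days contribute at most $Cp\Delta$ to $Q$. Altogether,

$$
E|\hat Q^{\mathcal R}-Q|\le C\big\{p^{-1}+(p\Delta/\tau)^{2s}+p\Delta+\Delta^{1/2}\big\}\le CR .
$$

Now apply (12).

#### B.3.2 Lower bound

Apply Theorem 1 to (L), with $\rho_0=-2/3$ and $\eta=c_0R$. In the twin, $\gamma_t=\phi_t$, $b_t=-\phi_t^2/2$ and $\mu_t=0$. For small $c_0$, both models satisfy (3).

Since $\min(1,x)\le x^{2s}$, the bound in Theorem 1(c) is at most

$$
C\eta^{1+2s}(\sqrt n\,u)^{2s}\le Cc_0\,(u/\tau)^{2s}.
$$

For small $c_0$, both models therefore lie in $\mathcal R(s,\tau)$. The data have the same law under both, so every estimator has risk at least $\eta/2$ in one of them. ∎

### B.4 Proof of Theorem 3

#### B.4.1 Upper bound

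We may assume $n\tau\ge1$. Let $q=k/(2\ell)$, so that $qh=\Delta/2$ and $q\Delta\le2/\ell$. Let $z^0_{j,c}$ be the increment of $B$ on piece $c$ of day $j$, divided by $\sqrt h$. Define $A^0_j=\mathcal O(\sqrt q)$ from these variables as in (9).

On day $j$, the process $\lambda_t=\sigma_t/\hat\nu_{(j-1)k}^{1/2}$ is adapted and equals $1+\mathcal O(\Delta^{1/2})$. Up to a drift term $\mathcal O(\sqrt h)$, $z_{j,c}$ equals $h^{-1/2}\int\lambda\,dB$ over its piece. Once the drift terms are removed, $A_j-A_j^0$ is a sum of $q$ martingale differences of size $\mathcal O(\Delta^{1/2})$. Hence

$$
A_j-A_j^0=\mathcal O\big(\sqrt{q\Delta}+q\sqrt h\big)=\mathcal O(\sqrt{q\Delta}).
$$

Combining this with (11) and summing over the $O(1/\Delta)$ days gives

$$
\hat Q^{\mathcal S}=\sum_jM_j^2A_j^0+\mathcal O(\ell^{-1/2}).
$$

In $M_j$, replace $\gamma_t$ by $\tilde\gamma_t=E[\gamma_t\mid\mathcal F_{(j-1)\Delta}]$, and call the result $\tilde M_j$. By (5), $\|M_j-\tilde M_j\|_2\le C\Delta$. The replacement therefore changes the sum by at most $C\sqrt{q\Delta}$ in $L^1$. By the martingale bound, replacing each $\tilde M_j^2A_j^0$ by its conditional mean given $\mathcal F_{(j-1)\Delta}$ costs the same order.

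Given $\mathcal F_{(j-1)\Delta}$, the variable $\tilde M_j$ is the sum of the Gaussian variable $\int_{I_j}\tilde\gamma\,dW$ and a centered variable independent of the Brownian increments on day $j$. The Gaussian fourth-moment formula gives

$$
E[\tilde M_j^2A_j^0\mid\mathcal F_{(j-1)\Delta}]=\frac{2\rho^2}h\sum_{(I,I')}\int_I\tilde\gamma\int_{I'}\tilde\gamma ,
$$

where $(I,I')$ runs over the $q$ pairs of pieces. By (5), changing $\tilde\gamma$ back to $\gamma$ costs $C\Delta^{1/2}$ in $L^1$ after summing over $j$.

Finally,

$$
\int_{I\cup I'}\gamma^2-\frac2h\int_I\gamma\int_{I'}\gamma=\frac1h\int_I\!\int_{I'}(\gamma_t-\gamma_u)^2\,du\,dt .
$$

By (4), the sum over all pairs has mean at most $2(2h/\tau)^{2s}$. The omitted days contribute $O(\Delta)$. Thus

$$
E|\hat Q^{\mathcal S}-Q|\le C\big\{\ell^{-1/2}+(\ell/(n\tau))^{2s}\big\}.
$$

The choice of $\ell$ and (12) give the upper bound.

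#### B.4.2 A path of models

Now let $\ell\le k$ be any positive integer. Cut $[0,1]$ into cells of length $h=\ell\delta$, the last possibly shorter, and write $h_c$ for the length of cell $c$. Let the $\xi_c$ be independent, uniform on $[-1,1]$ and $\mathcal F_0$-measurable. Put $\psi_t=1+\sqrt v\,\xi_c$ on cell $c$. With $\rho_0=-2/3$, consider

$$
L_t=\int_0^t\psi\,(\rho_0\,dB+\theta\,dZ),\qquad X_t=\int_0^te^L\,dB,
$$

for $0\le v\le1/16$ and $1/2\le\theta^2\le5/9$. With $g^2=\rho_0^2+\theta^2$, this is (2) with $\gamma=g\psi$ and $\rho=\rho_0/g$.

Conditions (3) and (5) hold. For every realization of $(\xi_c)$, the left side of (4) is at most $4v\min(1,u/h)$. So (4) holds whenever

$$
4v\le(h/\tau)^{2s}. \tag{16}
$$

Fix $F\in C_c^\infty(\mathbb R^n)$ with $|F|\le1$, and put $\Psi(v,\theta^2)=EF(r_1,\dots,r_n)$. For an adapted process $G$, let $F''[G]$ be the second derivative at $\epsilon=0$ of $F$ evaluated at the returns of $\int e^{L+\epsilon G}dB$. Every $G$ below is conditionally Gaussian with bounded variance given $(\xi_c)$. All derivatives therefore exist in every moment norm and commute with expectations.

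With $Z'$ a further independent Brownian motion, put

$$
G_c(t)=g\int_0^t1_{\text{cell }c}\,dW,\qquad \tilde G_c(t)=\int_0^t1_{\text{cell }c}\,\psi\,dZ' .
$$

Let $\varsigma_c=(1-\xi_c^2)/2$, which has mean $1/3$. Then, for $v>0$ in the first formula,

$$
\partial_v\Psi=\frac12\sum_cE\big[\varsigma_cF''[G_c]\big],\qquad
\partial_{\theta^2}\Psi=\frac12\sum_cE\,F''[\tilde G_c]. \tag{17}
$$

The first formula follows from Stein's identity $E[\xi_cf(\xi_c)]=E[\varsigma_cf'(\xi_c)]$. For the second, adding $\epsilon\sum_c\tilde G_c$ to $L$ has the same effect in law as replacing $\theta^2$ by $\theta^2+\epsilon^2$. The cross terms between cells vanish, because the sign of $dZ'$ can be reversed on any one cell.

#### B.4.3 Weights for one cell

Write $B=\rho W+\bar\rho B^\perp$, and let $\mathcal H$ be generated by $(\xi_c)$, $W$ and $Z'$. The *variables of cell $c$* are $\xi_c$ and the increments of $(W,B^\perp,Z')$ on that cell. They are independent across cells.

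Let $G$ be $G_c$ or $\tilde G_c$. Adding $\epsilon G$ to $L$ perturbs the returns inside cell $c$ and multiplies all later returns by $e^{\epsilon G(1)}$. We treat the two effects separately.

*Inside the cell.* Given $\mathcal H$, the perturbed returns are independent normals with means $\rho\int_ie^{L+\epsilon G}dW$ and variances $\bar\rho^2\int_ie^{2(L+\epsilon G)}dt$. Lemma 3 applies with $x=\sqrt h$ and $N\le\ell$. It gives weights

$$
T_1=\mathcal O(\sqrt{h\ell}),\qquad T_2=\mathcal O(h\ell),
$$

which are centered given $\mathcal H$. The level of $L$ at the start of the cell cancels from every ratio in Lemma 3. Hence these weights depend only on the variables of cell $c$.

*After the cell.* Let the cell end at $t_*$, and multiply all later returns by $e^\epsilon$. For $t_*<t\le1$ put

$$
\chi_t=\big(1-(t-t_*)/\Delta\big)_+,\qquad \vartheta_t=\frac{1_{\{t\le t_*+\Delta\}}}{\Delta\gamma_t}.
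$$

Adding $\epsilon\int\vartheta\,dt$ to $W$ adds $\epsilon(1-\chi)$ to $L$. Apply the Cameron–Martin formula, conditionally on $(\xi_c)$ and the past. The multiplied returns then have the law of

$$
\int_ie^{L+\epsilon\chi}\,(dB-\epsilon\rho\vartheta\,dt)
\quad\text{under the density}\quad
\mathcal Z(\epsilon)=\exp\Big(\epsilon\!\int\!\vartheta\,dW-\frac{\epsilon^2}2\!\int\!\vartheta^2dt\Big).
$$

These integrals differ from the original returns on at most $k$ sampling intervals. Since $\sqrt\delta/\Delta\le1$, Lemma 3 applies with $x=1$ and $N\le k$. Call its weights $T_1^*$ and $T_2^*$, and put

$$
\Lambda_{c,1}=\mathcal Z'(0)+T_1^*=\mathcal O(\sqrt k),\qquad
\Lambda_{c,2}=\mathcal Z''(0)+2\mathcal Z'(0)T_1^*+T_2^*=\mathcal O(k).
$$

Conditionally on the variables of the cells up to $c$, these weights represent the first two derivatives of the multiplication by $e^\epsilon$. They are centered and depend only on the variables of the cells that meet $(t_*,t_*+\Delta]$. For the last cell they are zero.

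Combining the two effects by the chain rule gives, for every bounded function $w$ of $\xi_c$,

$$
E\big[wF''[G]\big]=E\Big[F\,w\big\{T_2+2G(1)T_1\Lambda_{c,1}+G(1)^2\Lambda_{c,2}\big\}\Big]. \tag{18}
$$

#### B.4.4 Cancellation and the lower bound

Move along the curve $g^2=(1+v/3)^{-1}$. On it, $\rho=\rho_0(1+v/3)^{1/2}$ and $d\theta^2/dv=-g^4/3$. By (17) and (18),

$$
\frac{d\Psi}{dv}=\frac12E\Big[F\sum_c\Omega_c\Big],\qquad
\Omega_c=w_{c,0}+w_{c,1}\Lambda_{c,1}+w_{c,2}\Lambda_{c,2}.
$$

The three coefficients depend only on the variables of cell $c$. They have sizes $\mathcal O(h\ell)$, $\mathcal O(h\sqrt\ell)$ and $\mathcal O(h)$. The first two are centered given $\mathcal H$. The third is

$$
w_{c,2}=\varsigma_cG_c(1)^2-\tfrac13g^4\tilde G_c(1)^2,
$$

and by the choice of curve,

$$
Ew_{c,2}=\tfrac13g^2h_c-\tfrac13g^4(1+v/3)h_c=0 .
$$

Each $\Omega_c$ is therefore centered given the variables of the later cells, so the $\Omega_c$ are orthogonal. There are $O(1/h)$ of them, and each is $\mathcal O(hk)$. Hence

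$$
|d\Psi/dv|\le Ck\sqrt h\le C\sqrt\ell .
$$

Integrate in $v$ and take the supremum over $F$. The laws of the returns at $0$ and at $v$ are within $Cv\sqrt\ell$ in total variation, while their correlations differ by an amount of order $v$.

Take $\ell=\lceil(n\tau)^{4s/(4s+1)}\rceil$, provided this is at most $k$, and take $v=c_0\ell^{-1/2}$. For small $c_0$, (16) holds and the total variation distance is at most $1/2$. Le Cam's two-point inequality gives a lower bound of order $1\wedge(n\tau)^{-2s/(4s+1)}$. If this $\ell$ exceeds $k$, that quantity is at most $n^{-1/4}$.

It remains to prove the lower bound $n^{-1/4}$. Take $v=0$ and $\ell=k$, and vary $\theta^2$ alone. In (17) and (18), write

$$
\tilde G_c(1)^2=\big(\tilde G_c(1)^2-h_c\big)+h_c .
$$

The terms with centered coefficients are orthogonal as before, and their sum has $L^2$ norm at most $C\sqrt k$. The remaining terms $h_c\Lambda_{c,2}$ are centered and $\mathcal O(1)$. Each depends only on the variables of cell $c+1$, so they are independent, and their sum also has norm at most $C\sqrt k$.

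Thus $|\partial_{\theta^2}\Psi|\le Cn^{1/4}$. Comparing $\theta^2=5/9$ with $\theta^2=5/9-c_0n^{-1/4}$ gives the required bound.

Every realization of $(\xi_c)$ above defines a model in $\mathcal S(s,\tau)$. The risk under a mixture is at most the largest risk under its components. The lower bounds therefore hold over deterministic $\gamma$. ∎
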